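# Optimal rates for common zeros of accretive mappings computed from averages and products of resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many schemes for common zeros of finitely many m-accretive mappings use the mappings only through the average or the product of their resolvents. We study the smallest worst-case residual that $N$ such evaluations can guarantee in an infinite-dimensional Hilbert space, allowing all deterministic methods and their finite random mixtures. For an equally weighted average of at least two resolvents, we determine its order for every prescribed sequence of resolvent parameters. The order is governed by the geometrically decreasing subsequences. Nondecreasing parameters give $N^{-1/2}$, however fast they grow, while parameters that halve at each step give $N^{-1}$. For a product of $m\ge2$ resolvents, with $m$ fixed, the best order over all parameter sequences is $N^{-1/2-1/m}$. In particular, we accelerate cyclic projections onto $m$ closed convex sets with a common point to this rate, which is optimal among methods that observe only complete cycles.

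**MSC:** 47H05; 47H09; 47J25; 90C60

**Keywords:** accretive mapping; common zero; resolvent parameter; cyclic projections; optimal rate

## 1 Introduction and preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space. A possibly set-valued mapping $A$ is *accretive* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *m-accretive* if, in addition, $I+A$ is onto. Its resolvent $J_r^A=(I+rA)^{-1}$ is then defined everywhere for each $r>0$, and the fixed points of $J_r^A$ are the zeros of $A$.

Zeros are the stationary states of $x'+Ax\ni0$. If $A$ is the normal cone of a closed convex set, every $J_r^A$ is the projection onto that set. Thus common zero problems include convex feasibility problems.

The basic scheme for one mapping is the proximal point algorithm of Rockafellar [1] and Brézis and Lions [2]:
$$x_{n+1}=J_{r_n}^Ax_n.\tag{1.1}$$
For finite families $A_1,\dots,A_m$ and $B_1,\dots,B_l$, the resolvent is replaced by
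$$S_r=J_r^{A_m}\cdots J_r^{A_1}\qquad\text{or}\qquad W_r=a_0I+\sum_{j=1}^la_jJ_r^{B_j},$$
where $a_0\ge0$, $a_1,\dots,a_l>0$ and $\sum_{j=0}^la_j=1$. Zegeye and Shahzad [3] used $W_r$ with a fixed parameter. Hu and Liu [4] allowed the parameter to vary:
$$x_{n+1}=\alpha_nu+\beta_nx_n+\vartheta_nW_{r_n}x_n.\tag{1.2}$$
Wei and Tan [5] combined both mappings with a contraction $f$:
$$\begin{cases}y_n=\beta_nf(x_n)+(1-\beta_n)S_{r_n}x_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_{r_n}y_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.\end{cases}\tag{1.3}$$
Under suitable control conditions, they obtained weak convergence when $r_n\to\infty$ and strong convergence when $r_n$ has a finite positive limit. We ask how fast any scheme built from $S_r$ or $W_r$ can be, and how its parameters should be chosen.

For one mapping, large parameters help: (1.1) has residual $O((\sum_{k\le N}r_k^2)^{-1/2})$ [2]. With a fixed parameter, the optimal order is $1/N$ [6–9]. Applied to $W_r$, the latter results bound $\|x-W_rx\|$ by $O(1/N)$, but this yields only $O(N^{-1/2})$ for the individual mappings.

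For normal cones, $W_r$ is a gradient step, and a product of two projections is a projected gradient step. The methods of Nesterov [10] and Beck and Teboulle [11] then give $O(1/N)$. For longer products of projections onto subspaces, there are results on acceleration [12], on the $N^{-1/2}$ rate of plain iteration [13], and on the numerical range [14, 15]. We know of no uniform rate better than $N^{-1/2}$ obtained from the product alone for three or more general convex sets.

To state the problem, define the residual of a family $\mathcal F$ of m-accretive mappings by
$$\operatorname{res}(x)=\max_{A\in\mathcal F}\|x-J_1^Ax\|.$$
A *schedule* is a vector $\mathbf r=(r_1,\dots,r_N)\in[1,\infty)^N$. Thus the residual is measured at a parameter no larger than those used, normalized to be $1$.

Let $T$ stand for $W$ or $S$. A *method* evaluates $T_{r_k}x_k$ for $k=1,\dots,N$ and returns a point $\hat x$. Each $x_k$, and $\hat x$, may be any function of the previous answers and of a random seed with finitely many values. Put
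$$\varepsilon_T(\mathbf r)=\inf_{\text{methods}}\ \sup_{\mathcal F}\ \big(\mathbb E\operatorname{res}(\hat x)^2\big)^{1/2},$$
where $\mathcal F$ ranges over families of the given size with a common zero of norm at most $1$. Other starting points and distances are covered by translation and scaling.

A *chain* is a nonempty set of indices $k_1<\dots<k_q$ with $r_{k_{i+1}}\le r_{k_i}/2$ for all $i<q$. Define
$$\Gamma(\mathbf r)=\min\Big\{\sum_{k=1}^N\frac1{\delta_k}:\ \delta_k>0,\ \ \sum_{k\in c}\delta_k\le1\text{ for every chain }c\Big\}.\tag{1.4}$$
In this paper we prove
$$\varepsilon_W(\mathbf r)\asymp\Gamma(\mathbf r)^{-1/2}\quad(l\ge2,\ a_1=a_2),\qquad\qquad \inf_{\mathbf r}\varepsilon_S(\mathbf r)\asymp N^{-\frac12-\frac1m}\quad(m\ge2).$$
The implied constants depend only on the weights and on $m$, respectively. For example, $\varepsilon_W$ has order $N^{-1/2}$ for the parameters $2,4,\dots,2^N$, and order $N^{-1}$ for the same parameters reversed.

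We shall use four standard tools.

**Lemma 1.1** *Let $J_r$ be the resolvents of an m-accretive mapping. Then*
$$\Big\langle (x-J_rx)-\frac rs(x'-J_sx'),\ J_rx-J_sx'\Big\rangle\ge0.\tag{1.5}$$
*The mapping $I-J_r$ is nonexpansive, and $\|x-J_rx\|$ is nondecreasing in $r$. For every zero $p$,*
$$\langle x-J_rx,J_rx-p\rangle\ge0,\qquad \|J_rx-p\|^2+\|x-J_rx\|^2\le\|x-p\|^2.$$

Here (1.5) is accretivity. The other assertions follow by taking $s=r$, $x'=x$ and $x'=p$.

**Lemma 1.2** ([16]) *If a real square matrix $M$ has positive definite symmetric part, then for every vector $b$ there is exactly one $t$ with $t\ge0$, $b+Mt\ge0$ and $\langle t,b+Mt\rangle=0$.*

**Lemma 1.3** (Szegő [17]) *Let $\Pi$ be the convex hull of the $m$th roots of unity, $m\ge2$. Every polynomial $F$ of degree at most $n$ satisfies $|F'(1)|\le C_mn^{1+2/m}\max_\Pi|F|$, where $C_m$ depends only on $m$.*

Indeed, let $\Psi$ map the exterior of $\Pi$ conformally onto the exterior of the unit disc, fixing $\infty$. Then $|F|\le|\Psi|^n\max_\Pi|F|$ outside $\Pi$. The exterior angle at $1$ is $(1+2/m)\pi$, so $|\Psi(w)|\le1+C|w-1|^{1/(1+2/m)}$ near $1$. Now apply Cauchy's estimate with radius $n^{-1-2/m}$.

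The last lemma is the resisting oracle argument of Nemirovsky and Yudin [18].

**Lemma 1.4** *Consider a family on a Euclidean space $X$ with a common zero of norm at most $1$. Suppose that subspaces $\{0\}=V_0\subset\dots\subset V_N\subset X$ satisfy $T_{r_k}V_{k-1}\subset V_k$, and that $\operatorname{res}\ge\epsilon$ on $V_N$. Then $\varepsilon_T(\mathbf r)\ge\epsilon$.*

*Proof* For a linear isometry $U:X\to H$, the mapping $UAU^*$ has resolvents $I-U(I-J_r^A)U^*$. The same formula transports $T_r$, and the residual at $x$ equals the original residual at $U^*x$.

Given a method, construct $U$ successively. Once $x_k$ is known for every seed, define $U$ on $V_k\ominus V_{k-1}$ with range orthogonal to $UV_{k-1}$ and to all queries made so far, for all seeds. Only finitely many vectors are involved. These and the later choices ensure $U^*x_k\in V_{k-1}$, so the answer is determined by $U|_{V_k}$. Finally, define $U$ on $X\ominus V_N$ in the same way, with range also orthogonal to all outputs. Then $U^*\hat x\in V_N$ for every seed. □

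## 2 Upper and lower rate theorems

We begin with $W_r$. Fix a common zero $p$ with $\|p\|\le1$, and put $a=\min_{1\le i\le l}a_i$ and $B_0=0$. Give $H^{l+1}$ the inner product $\sum_ia_i\langle X_i,Y_i\rangle$, omitting component $0$ if $a_0=0$. Identify $H$ with the constant tuples. For a query $x_k$, write
$$Y_k=(J_{r_k}^{B_i}x_k)_i,\qquad y_k=W_{r_k}x_k,\qquad \eta_k=Y_k-y_k,$$
$$g_k=x_k-Y_k,\qquad G_k=x_k-y_k.$$
Then $\eta_k\perp H$ and $g_k=G_k-\eta_k$. Set
$$R_k=\|g_k\|^2=\|G_k\|^2+\|\eta_k\|^2,\qquad Q_k=2\langle g_k,Y_k-p\rangle+\|\eta_k\|^2.$$
Lemma 1.1 gives $Q_k\ge0$ and $\operatorname{res}(x_k)^2\le R_k/a$.

The next lemma combines Nesterov's extrapolation with the point $\theta x+(1-\theta)J_rx$ from the resolvent identity (see [5, Lemma 1.4]).

**Lemma 2.1** *Let $z\in H$, $j<k$, $\theta=r_k/r_j\le1$ and $\sigma\ge0$. Put $\tau=1+\sigma$, $\omega=\tau-\sigma\theta$ and*
$$x_k=\frac{z+\sigma(\theta x_j+(1-\theta)y_j)}{\tau},\qquad z'=\tau y_k-\sigma y_j.\tag{2.1}$$
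*Then*
$$\|z-p\|^2-\|z'-p\|^2\ge\tau Q_k-\sigma\theta Q_j+\omega(\tau R_k-\sigma R_j).\tag{2.2}$$
*When $\sigma=0$, no index $j$ is needed.*

*Proof* We have $z-z'=\tau G_k-\sigma\theta G_j$, and the left side of (2.2) is $\|z-z'\|^2+2\langle z-z',z'-p\rangle$.

Compute $\langle\tau g_k-\sigma\theta g_j,\ \tau Y_k-\sigma Y_j-p\rangle$ first by orthogonal decomposition and then by expansion. This gives
$$\begin{aligned}&\langle z-z',z'-p\rangle-\langle\tau\eta_k-\sigma\theta\eta_j,\tau\eta_k-\sigma\eta_j\rangle\\&\quad=\tau\langle g_k,Y_k-p\rangle-\sigma\theta\langle g_j,Y_j-p\rangle+\tau\sigma\langle g_k-\theta g_j,Y_k-Y_j\rangle.\end{aligned}$$
The last term is nonnegative by (1.5). From $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$ we also obtain
$$2\langle\tau\eta_k-\sigma\theta\eta_j,\tau\eta_k-\sigma\eta_j\rangle\ge\tau(\omega+1)\|\eta_k\|^2-\sigma(\omega+\theta)\|\eta_j\|^2,$$
$$\|z-z'\|^2\ge\tau\omega\|G_k\|^2-\sigma\theta\omega\|G_j\|^2.$$
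Combining these relations and using $\theta\le1$ proves (2.2). □

**Theorem 2.1** *Let $\mathbf r$ be any schedule and $\Gamma=\Gamma(\mathbf r)$.*

(i) *For all weights, $\varepsilon_W(\mathbf r)\le16/\sqrt{a\Gamma}$.*

(ii) *If $l\ge2$ and $a_1=a_2$, then $\varepsilon_W(\mathbf r)\ge1/(7\sqrt\Gamma)$. This holds even if only single-valued Lipschitz mappings defined on all of $H$ are allowed.*

(iii) *If $m\ge2$, then $\varepsilon_S(\mathbf r)\ge1/(7\sqrt\Gamma)$.*

*Proof* Let $\delta$ be a minimizer in (1.4), and call $\sum_{k\in c}\delta_k$ the weight of a chain $c$. Let $L_k\le1$ be the largest weight of a chain ending at $k$. With $\max\emptyset=0$,
$$L_k=\delta_k+\max\{L_j:j<k,\ r_j\ge2r_k\}.\tag{2.3}$$
The argument has five steps.

Step 1. We select a weighted collection of chains.

The Karush–Kuhn–Tucker conditions for (1.4) give numbers $\mu_c\ge0$, vanishing unless $c$ has weight $1$, such that $\sum_{c\ni k}\mu_c=\delta_k^{-2}$. Multiplying by $\delta_k$ and summing yields $\sum_c\mu_c=\Gamma$.

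Consider only chains with $\mu_c>0$. The part of such a chain up to $k$ has weight exactly $L_k$. Otherwise we could replace that part and obtain a chain of weight greater than $1$.

Thin $c$ to a subchain $c'$ as follows. Keep its last index. Having kept $k$, move backwards through $c$ and keep the first index $j$ with $\delta_jr_j\ge3\delta_kr_k$. If the $i$th index encountered is skipped, its weight is less than $3\cdot2^{-i}\delta_k$. Hence, with $b_k=L_k/16$, consecutive indices $j<k$ of $c'$ satisfy
$$b_k-b_j\le\delta_k/4,\qquad (r_k/r_j)\delta_k\le\delta_j/3.\tag{2.4}$$
Likewise, the first index $k$ of $c'$ satisfies $b_k\le\delta_k/4$.

Step 2. We prove (i).

Put $z_1=0$ and $\pi_k=\delta_k^2\sum_{c:\,k\in c'}\mu_c\in[0,1]$. If $\pi_k=0$, query $z_k$ and set $z_{k+1}=z_k$.

Otherwise draw a chain $c$ with $k\in c'$, with probability proportional to $\mu_c$ and independently of earlier draws. Let $j=j(c,k)$ be the predecessor of $k$ in $c'$, if there is one. Put $\nu=b_k/\delta_k$ and apply (2.1) to $z=z_k$, choosing $\sigma$ as follows.

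- If $\nu\le1$, take $\sigma=0$.
- If $\nu>1$, then $j$ exists by Step 1. Choose $\sigma$ so that $\tau\omega=\nu^2$.

Set $z_{k+1}=(1-\pi_k)z_k+\pi_kz'$.

Let $\Phi_k=b_k\delta_kQ_k+b_k^2R_k\ge0$, and read $\Phi_j$ as $0$ when there is no predecessor. We claim that
$$\delta_k^2\big(\|z_k-p\|^2-\|z'-p\|^2\big)\ge\Phi_k-\Phi_j.\tag{2.5}$$
For $\nu\le1$ this follows directly from (2.2).

Suppose $\nu>1$. Since $\theta\le1/2$, we have $\tau/2\le\omega\le\tau$. Therefore $\nu\le\tau\le2\nu$ and $\sigma\omega=\nu^2-\omega\le\nu^2-\nu/2$. Also $b_j\ge3b_k/4$ by (2.4). It follows that
$$\delta_k^2\tau\ge b_k\delta_k,\qquad \delta_k^2\tau\omega=b_k^2,$$
$$\delta_k^2\sigma\theta\le\tfrac23b_k\delta_j\le b_j\delta_j,\qquad \delta_k^2\sigma\omega\le(b_k-\delta_k/4)^2\le b_j^2.$$
So (2.2) again gives (2.5).

The draw at step $k$ is independent of all $\Phi_j$ with $j<k$. By (2.5) and convexity of the squared norm,
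$$\mathbb E\|z_k-p\|^2-\mathbb E\|z_{k+1}-p\|^2\ge\sum_{c:\,k\in c'}\mu_c\big(\mathbb E\Phi_k-\mathbb E\Phi_{j(c,k)}\big).$$
Sum over $k$. The right side telescopes along each $c'$, and $b_{\max c}=1/16$. Hence
$$\sum_c\mu_c\,\mathbb ER_{\max c}\le256.$$
Make one more independent draw, choosing $c$ with probability $\mu_c/\Gamma$, and return $x_{\max c}$. This proves (i).

Step 3. We turn $\delta$ into a sequence of affine functions.

Put $u_k=1/r_k$ and
$$F_k(v)=\max\{L_j:j\le k,\ 2u_j\le v\}.$$
This step function takes values in $[0,1]$ and is nondecreasing in both $v$ and $k$. Consequently
$$\psi_k(u)=1+\int\min\{1,u/v\}\,dF_k(v)=1+\int_0^1F_k(u/t)\,dt$$
lies in $[1,2]$ and is nondecreasing in $k$.

Define $q_k(u)=\alpha_k+\beta_ku$, where
$$\alpha_k=1+F_k(u_k),\qquad \beta_k=\int_{v>u_k}\frac{dF_k(v)}v.$$
Then $q_k\ge\psi_k$ on $(0,\infty)$, with equality at $u_k$. By (2.3),
$$\beta_ku_k\ge\tfrac12\big(F_k(2u_k)-F_k(u_k)\big)\ge\delta_k/2.\tag{2.6}$$
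Append $r_{N+1}=u_{N+1}=1$ and $q_{N+1}(u)=2+u$, so that $\alpha_{N+1}=2$ and $\beta_{N+1}=1$. We have shown that
$$q_j(u_k)\ge q_k(u_k)\qquad(1\le k<j\le N+1).\tag{2.7}$$

Step 4. We construct a mapping that reveals one coordinate per evaluation.

Let $X=\mathbb R\times\mathbb R^{N+1}$, with points $(h,y)$. In this step, subscripts on $y,t,w$ denote coordinates. Put $\rho_k=\beta_k/\alpha_k$ and $c_k=(\rho_k/(2r_k))^{1/2}$. Define a matrix $M$ and a linear map $C$ by
$$M_{kk}=\rho_k/2,\qquad M_{kj}=\rho_k=-M_{jk}\quad(j<k),\qquad C(h,y)=(h+c_ky_k)_k.$$
Let $b=(1/\alpha_k)_k$. For $v\in X$, Lemma 1.2 gives a unique $t=t(v)$ with
$$t\ge0,\qquad w:=Cv-b+Mt\ge0,\qquad\langle t,w\rangle=0.\tag{2.8}$$
Set $Bv=-C^*t(v)$. For two points $v,v'$,
$$\langle Bv-Bv',v-v'\rangle=\langle t-t',M(t-t')\rangle-\langle t-t',w-w'\rangle\ge\tfrac12\sum_k\rho_k(t_k-t_k')^2.$$
Thus $t(\cdot)$ and $B$ are Lipschitz, and $B$ is accretive. Being continuous and defined everywhere, $B$ is m-accretive.

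The point $p=(0,(1/(\alpha_kc_k))_k)$ is a zero of $B$. By (2.6),
$$\|p\|^2=\sum_{k=1}^{N+1}\frac{2}{\alpha_k\beta_ku_k}\le4\Gamma+1\le5\Gamma.$$

Let $V_k=\{(0,y):y_j=0\text{ for }j>k\}$. We claim that, for $1\le k\le N+1$ and $x\in V_{k-1}$,
$$J_{r_k}^Bx=(h,y)\quad\text{with}\quad(0,y)\in V_k,\quad h\ge1/q_k(u_k).\tag{2.9}$$
Substitute $v=x+r_kC^*t$ in (2.8), and impose $t_j=0$ for $j>k$. Lemma 1.2, applied to the leading $k\times k$ block of $M+r_kCC^*$, lets us satisfy the first $k$ complementarity conditions.

For this solution, $h=r_k\sum_it_i$, $y_k=r_kc_kt_k$, and $y_j=0$ for $j>k$. Since $r_kc_k^2+M_{kk}=\rho_k$, we get
$$w_j=h+\rho_j\sum_it_i-\frac1{\alpha_j}=\frac{h\,q_j(u_k)-1}{\alpha_j}\qquad(j\ge k).$$
The condition $w_k\ge0$ gives the bound on $h$. Then (2.7) gives $w_j\ge0$ for $j>k$. So all of (2.8) holds and $v+r_kBv=x$, which proves (2.9).

Step 5. We prove (ii) and (iii).

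For (ii), take $B_1=B$ and $B_2=\Sigma B\Sigma$, where $\Sigma(h,y)=(-h,y)$. For (iii), take $A_1=B$ and let $A_2$ be the normal cone of $\{h=0\}$. Let all remaining mappings be zero.

In each case $p$ is a common zero. The coordinate $h$ in (2.9) cancels in $W_{r_k}$ and is removed by the projection in $S_{r_k}$. Hence $T_{r_k}V_{k-1}\subset V_k$. Moreover, (2.9) with $k=N+1$ gives $\operatorname{res}\ge1/3$ on $V_N$.

Replace each mapping $A$ by $x\mapsto A(\sqrt{5\Gamma}\,x)/\sqrt{5\Gamma}$. Lemma 1.4 now applies with $\epsilon=1/(3\sqrt{5\Gamma})\ge1/(7\sqrt\Gamma)$. □

**Corollary 2.1** *Let $l\ge2$ and $a_1=a_2$, and let $\Lambda$ be the largest cardinality of a chain. Then $\max\{N,\Lambda^2\}\le\Gamma\le N\Lambda$. With constants depending only on the weights, the following hold.*

(i) *For every nondecreasing schedule, $\varepsilon_W\asymp N^{-1/2}$.*

(ii) *For every nonincreasing schedule, $\varepsilon_W\asymp1/\sum_i\sqrt{N_i}$, where $N_i=\#\{k:2^i\le r_k<2^{i+1}\}$.*

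(iii) *For a proportion tending to $1$ of the orderings of $2,4,\dots,2^N$, we have $\varepsilon_W\asymp N^{-3/4}$.*

*Moreover, a sequence of schedules admits the rate $O(1/N)$ if and only if $\Lambda/N$ is bounded away from zero.*

*Proof* Taking $\delta_k=1/\Lambda$ gives $\Gamma\le N\Lambda$. The Cauchy–Schwarz inequality gives $\Gamma\ge\sum|c|^2$ for any collection of disjoint chains. These facts prove the bounds on $\Gamma$, part (i) and the last assertion.

For (ii), put $Z=\sum_i\sqrt{N_i}$. A chain meets each dyadic class at most once, so the choice $\delta_k=\sqrt{N_i}/Z$ on class $i$ gives $\Gamma\le Z^2$. Conversely, select an index with largest $\delta_k$ in each nonempty class. The indices selected from even classes form a chain, as do those from odd classes. Cauchy–Schwarz gives
$$\Gamma\ge\Big(\sum_{i\text{ even}}\sqrt{N_i}\Big)^2+\Big(\sum_{i\text{ odd}}\sqrt{N_i}\Big)^2\ge Z^2/2.$$

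For (iii), the proportion of orderings with a monotone subsequence of length $q=\lceil3\sqrt N\rceil$ is at most $2\binom Nq/q!$, which tends to $0$. For any other ordering, $\Lambda\le3\sqrt N$. Grouping indices by the length of the longest increasing subsequence ending there partitions them into at most $3\sqrt N$ chains. Thus $N^{3/2}/3\le\Gamma\le3N^{3/2}$. □

When only the range of the parameters is prescribed, a simple deterministic scheme is optimal. Given $K\ge1$, put $\theta=K^{-1/N}$, $r_k=\theta^{k-N}$, $z_1=x_0=y_0=0$, and
$$\begin{cases}x_k=\frac2{k+1}z_k+\frac{k-1}{k+1}\big(\theta x_{k-1}+(1-\theta)y_{k-1}\big),\\ y_k=W_{r_k}x_k,\\ z_{k+1}=y_k+\frac{k-1}2(y_k-y_{k-1}).\end{cases}\tag{A}$$

**Corollary 2.2** *Put $\Lambda_K=\min\{N,1+\log_2K\}$. If there is a common zero of norm at most $1$, scheme (A) satisfies*
$$\operatorname{res}(x_N)^2\le\frac{12}{aN\Lambda_K}.$$
*If $l\ge2$ and $a_1=a_2$, every deterministic method making $N$ evaluations of $W_r$ has worst-case residual at least $1/(7\sqrt{N\Lambda_K})$, even if it chooses its parameters adaptively in $[1,K]$.*

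*Proof* Apply Lemma 2.1 with $j=k-1$ and $\sigma_k=(k-1)/2$. Then $\sigma_{k+1}\theta\le\tau_k$ and
$$\omega_{k+1}\sigma_{k+1}=\frac k2+\frac{(1-\theta)k^2}4\le\frac{k+1}2+\frac{(1-\theta)(k^2-1)}4=\omega_k\tau_k.$$
Summing (2.2) gives $\omega_N\tau_NR_N\le1$. Since $1-\theta\ge\frac12\min\{1,(\ln K)/N\}$, we have $\omega_N\tau_N\ge N\Lambda_K/12$.

For the lower bound, $\delta_k=1/\Lambda_K$ is feasible in (1.4) for every schedule in $[1,K]^N$. Steps 3–5 use only feasibility, with $N\Lambda_K$ in place of $\Gamma$. For this choice, $q_k$ and the $k$th answer do not depend on later parameters. So the construction, including that of Lemma 1.4, can be carried out as the method selects them. □

**Remark 2.1** For products we use a fractional difference of order $2/m$ in place of the first difference underlying Nesterov's method. Combining monotonicity inequalities through such a kernel follows the multiplier technique of Zames and Falb [19], applied to optimization in [20]. The next two lemmas supply the required estimate.

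**Lemma 2.2** *Let $0<|\phi|<\pi/m$. Vectors $v_1,\dots,v_m$ in a complex Hilbert space satisfy*
$$2\operatorname{Re}\sum_{i<i'}\langle v_i,e^{\mathrm i\phi}v_{i'}\rangle\le\frac{\sin((m-1)\phi)}{\sin(m\phi)}\Big\|\sum_iv_i\Big\|^2.$$

*Proof* Put $\chi_q=\sin((q-1)\phi)/\sin(q\phi)$. For $2\le q\le m$ we have $\chi_q>0$ and $\chi_q(2\cos\phi-\chi_{q-1})=1$. Hence the Hermitian form
$$\chi_q\|u+v\|^2-\chi_{q-1}\|u\|^2-2\operatorname{Re}\langle u,e^{\mathrm i\phi}v\rangle$$
has a coefficient matrix with determinant zero and a positive diagonal entry. It is therefore nonnegative. Take $u=v_1+\dots+v_{q-1}$ and $v=v_q$, and sum over $q$, noting that $\chi_1=0$. □

Let $m\ge2$ and $\gamma=2/m$. Define $d_n$ and $s_k$ by
$$(1-\zeta)^\gamma=1-\sum_{n\ge1}d_n\zeta^n,\qquad(1-\zeta)^{-1-\gamma}=\sum_{k\ge1}s_k\zeta^{k-1},$$
and put $(\Delta v)_k=v_k-\sum_{1\le j<k}d_{k-j}v_j$. Then $d_n\ge0$, $d_n=O(n^{-1-\gamma})$, and
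$$(\Delta s)_k=1,\qquad s_k=\prod_{j=1}^{k-1}(1+\gamma/j)\ge k^\gamma,\qquad\sum_{k=1}^Ns_k\ge\tfrac12N^{1+\gamma}.\tag{2.10}$$
For $0<\vartheta<2\pi$, put $D(\vartheta)=(1-e^{-\mathrm i\vartheta})^\gamma$, and define
$$\kappa_n=\frac1{4\pi}\int_0^{2\pi}\big(\operatorname{Re}D(\vartheta)+\operatorname{Im}D(\vartheta)\cot\vartheta\big)\cos(n\vartheta)\,d\vartheta.$$

**Lemma 2.3** *We have $\kappa_0=1-2^{\gamma-2}\le3/4$. If $g_{k,i}\in H$ for $1\le k\le N$, $1\le i\le m$, and $G_k=\sum_ig_{k,i}$, then*
$$\sum_{i<i'}\sum_{k=1}^N\langle g_{k,i},(\Delta g_{\cdot,i'})_k\rangle\le\sum_{j,k=1}^N\kappa_{k-j}\langle G_j,G_k\rangle.$$

*Proof* The argument of $D(\vartheta)$ is $\phi=(\pi-\vartheta)/m$. For $\vartheta\ne\pi$,
$$|D|\frac{\sin((m-1)\phi)}{\sin(m\phi)}=\operatorname{Re}D+\operatorname{Im}D\cot\vartheta.$$
This function is symmetric about $\pi$, bounded near $\pi$, and $O(\vartheta^{\gamma-1})$ near $0$. So it is integrable. Apply Lemma 2.2 to $v_i=\sum_kg_{k,i}e^{-\mathrm ik\vartheta}$ in the complexification of $H$, multiply by $|D|/(4\pi)$, and integrate. Parseval's identity gives the inequality.

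The mean of $\operatorname{Re}D$ is $1$, and $\operatorname{Im}D=\sum_nd_n\sin n\vartheta$. The mean of $\sin(n\vartheta)\cot\vartheta$ is $1$ for even $n$ and $0$ for odd $n$. Its $L^1$ norm is $O(\log(n+1))$, which justifies termwise integration. Evaluating $(1-\zeta)^\gamma$ at $\zeta=\pm1$ gives $\sum_{n\text{ even}}d_n=1-2^{\gamma-1}$. Thus $\kappa_0=1-2^{\gamma-2}$. □

Our scheme for products starts from $x_1=0$ and is
$$\begin{cases}x_k=\dfrac1{s_k+1}\displaystyle\sum_{j=1}^{k-1}s_j\Big(d_{k-j}y_j-\big(2\kappa_{k-j}+\tfrac12\big)(x_j-y_j)\Big),\\ y_k=S_{r_k}x_k.\end{cases}\tag{B}$$

**Theorem 2.2** *Let $m\ge2$.*

(i) *Let $A_1,\dots,A_m$ be the normal cones of closed convex sets $C_1,\dots,C_m$ with a common point of norm at most $1$. Then the weighted mean $\bar x=\sum_{k\le N}s_kx_k/\sum_{k\le N}s_k$ of the iterates (B) satisfies*
$$\max_i\operatorname{dist}(\bar x,C_i)\le4\sqrt m\,N^{-1/2-1/m}.$$

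(ii) *For general m-accretive mappings, there is $\theta=\theta(m,N)\in(0,1)$ such that every schedule with $r_{k+1}\le\theta r_k$ for all $k<N$ satisfies $\varepsilon_S(\mathbf r)\le5\sqrt m\,N^{-1/2-1/m}$.*

(iii) *There is $c_m>0$ such that $\varepsilon_S(\mathbf r)\ge c_mN^{-1/2-1/m}$ for every schedule. This holds even if only normal cones of closed affine subspaces are allowed.*

*Proof* The argument has four steps.

Step 1. We derive an energy estimate for (B).

Let $p$ be a common zero with $\|p\|\le1$. Put $y_{k,0}=x_k$ and $y_{k,i}=J_{r_k}^{A_i}y_{k,i-1}$, so that $y_{k,m}=y_k$. In this proof write
$$g_{k,i}=s_k(y_{k,i-1}-y_{k,i}),\qquad G_k=s_k(x_k-y_k),\qquad R_k=\sum_i\|y_{k,i-1}-y_{k,i}\|^2.$$
Lemma 1.1 gives $\|x_k-J_1^{A_i}x_k\|\le\|x_k-y_{k,i-1}\|+\|y_{k,i-1}-y_{k,i}\|$ and $R_k\le\|x_k-p\|^2-\|y_k-p\|^2$. Hence
$$\operatorname{res}(x_k)^2\le mR_k,\qquad\tfrac12s_kR_k\le\langle G_k,x_k-p\rangle.\tag{2.11}$$
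Consider
$$\Theta=\sum_{k,i}\Big(\langle g_{k,i},y_{k,i}-p\rangle+\sum_{j<k}d_{k-j}s_j\langle g_{k,i},y_{k,i}-y_{j,i}\rangle\Big).\tag{2.12}$$
Since $\Delta s=1$, this equals $\sum_{k,i}\langle g_{k,i},(\Delta(sy_{\cdot,i}))_k-p\rangle$. Substitute $s_ky_{k,i}=s_ky_k+\sum_{i'>i}g_{k,i'}$, apply Lemma 2.3, and add the second inequality in (2.11). We obtain
$$\Theta+\tfrac12\sum_ks_kR_k\le\sum_k\Big\langle G_k,\ x_k+(\Delta(sy))_k+\kappa_0G_k+2\sum_{j<k}\kappa_{k-j}G_j-2p\Big\rangle.$$
By (B) and $s_ky_k=s_kx_k-G_k$, the second entry of the inner product is
$$-(1-\kappa_0)G_k-\tfrac12\sum_{j<k}G_j-2p.$$
With $Z=\sum_kG_k$, the bound $1-\kappa_0\ge1/4$ therefore yields
$$\Theta+\tfrac12\sum_ks_kR_k\le-\tfrac14\|Z\|^2-2\langle Z,p\rangle\le4.\tag{2.13}$$

Step 2. We prove (i) and (ii).

For projections, every inner product in (2.12) is nonnegative. Hence $\sum_ks_kR_k\le8$. Now (2.10), (2.11) and convexity of the distance functions give (i).

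For general mappings, $\langle g_{k,i},y_{k,i}-p\rangle\ge0$ still holds, and (1.5) gives
$$\langle g_{k,i},y_{k,i}-y_{j,i}\rangle\ge\frac{s_kr_k}{s_jr_j}\langle g_{j,i},y_{k,i}-y_{j,i}\rangle.$$
Since $\|y_{k,i}-p\|\le\|x_k-p\|$, induction in (B) bounds all these vectors by a constant depending only on $m$ and $N$. So $\Theta\ge-C(m,N)\theta$. Choose $\theta$ so that this is at least $-2$. Then $\sum_ks_kR_k\le12$. Returning $x_k$ with probability proportional to $s_k$ gives $\mathbb E\operatorname{res}(\hat x)^2\le24mN^{-1-\gamma}$, which proves (ii).

Step 3. We find a measure against which no admissible polynomial is small.

Let $\xi=e^{2\pi\mathrm i/m}$ and $w=w(t)=1-t+t\xi$ for $0\le t\le1$. Then
$$1-|w|^2=t(1-t)|1-\xi|^2,\qquad|1-w^m|\le m|1-\xi|\min\{t,1-t\}\le\frac{2m(1-|w|^2)}{|1-\xi|}.$$
Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(1)=1$. For $P\in\mathcal P_N$, the polynomial $F(w)=(1-w^m)P(w^m)^2$ has degree at most $m(2N+1)$ and $|F'(1)|=m$. By rotational symmetry, its maximum modulus on $\Pi$ is attained on the edge $[1,\xi]$. Lemma 1.3 thus gives a constant $c_m>0$ with
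$$\max_{0\le t\le1}(1-|w|^2)|P(w^m)|^2\ge c_m^2N^{-1-\gamma}.$$
The expression being maximized is convex in $P$. By the minimax theorem, there is a probability measure $\mu$ on $[0,1]$ such that
$$\int(1-|w|^2)|P(w^m)|^2\,d\mu(t)\ge c_m^2N^{-1-\gamma}\qquad\text{for all }P\in\mathcal P_N.\tag{2.14}$$
The integrands span a finite-dimensional space. By Carathéodory's theorem we may assume that $\mu$ consists of masses $\mu_\nu$ at finitely many points $t_\nu$.

Step 4. We realize (2.14) by affine subspaces.

For $0\le i\le m$, consider the unit vectors $v_i(t)=(\sqrt{1-t},\sqrt t\,\xi^{-i})\in\mathbb C^2$. Projection onto $\mathbb Cv_i$ sends $v_{i-1}$ to $wv_i$. Since $v_m=v_0$, a full cycle sends $v_0$ to $w^mv_0$. (The curve $w(t)^m$ is the spiral that bounds numerical ranges of products of projections in [15].) Also $\operatorname{dist}(v_0,\mathbb Cv_1)^2=1-|w|^2$.

Regard $X=\bigoplus_\nu\mathbb C^2$ as a real space, and put
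$$p=\big(\sqrt{\mu_\nu}\,v_0(t_\nu)\big)_\nu,\qquad C_i=p+\bigoplus_\nu\mathbb Cv_i(t_\nu).$$
Then $\|p\|=1$ and $p\in\bigcap_iC_i$. For the corresponding normal cones, $S_rx=p+L(x-p)$, where $L$ is the product of the linear projections.

The sets $V_k=\{p-P(L)p:P\in\mathcal P_k\}$ are increasing linear subspaces, with $V_0=\{0\}$ and $S_rV_{k-1}\subset V_k$. For $x=p-P(L)p\in V_N$, the number $\operatorname{dist}(x,C_1)^2$ is the integral in (2.14). The embedding in Lemma 1.4 preserves normal cones of affine subspaces, so that lemma proves (iii). □

**Remark 2.2** The lower bounds cover (1.2) and (1.3), the latter with one family taken to be zero, under the stated conditions on $l$, $m$ and the weights. They also cover inertial, hybrid and viscosity modifications that use the mappings only through $W_r$ or $S_r$. In particular, neither a nondecreasing sequence $r_n\to\infty$ nor a sequence with a finite positive limit permits a uniform rate better than $N^{-1/2}$.

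These are worst-case statements, and the examples depend on $N$. They do not apply to methods that evaluate the resolvents separately. We have not proved Theorem 2.1(ii) for pairwise distinct weights, nor determined $\varepsilon_S(\mathbf r)$ for every individual schedule.
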